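# Large Cohesive Swarms with Viewing Range 1 Can Near-Gather without Gaining Symmetricity If and Only If Their Size Is Prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblivious robots with limited visibility can form large patterns if they start in a *near-gathering*, where all robots see each other. Reaching a near-gathering must not increase the swarm's symmetricity, since this rules out target patterns. Gerlach, von der Gracht, Hahn, Harbig and Kling (OPODIS 2024) gave two partial solutions. The first has viewing range 1 but may disconnect the swarm. The second needs viewing range $2+\sqrt2$ and a convex swarm without holes.

We determine what is possible with viewing range 1 for deterministic, disoriented, fully synchronous robots with rigid moves. We consider *cohesive* protocols, in which robots that see each other keep doing so. Our first result is that a cohesive, collision-free protocol that preserves the symmetricity of connected swarms of all sizes never moves any robot. Our second result concerns robots that know their number $n\ge4096$. They can near-gather every connected swarm cohesively, without collisions and without changing its symmetricity, if and only if $n$ is prime. The same dichotomy holds for protocols that only maintain connectivity and move at most a $1/20$-fraction towards an arbitrarily weighted average.

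## 1 Introduction

A swarm of simple robots can make two mistakes that are hard to undo. Robots with short-range sensors may lose sight of each other. Identical robots may also move into symmetric positions, after which they act symmetrically forever. There are protocols that avoid the first mistake and protocols that avoid the second. This paper studies whether one protocol can avoid both.

**Near-Gathering in the OBLOT Model.** We consider $n$ deterministic point robots in the plane that have no memory, no identities and no compass [5]. They share a unit of length and a chirality. In each fully synchronous round, a robot observes all robots within distance 1, computes a target within that distance, and moves there (moves are *rigid*). The visibility graph is initially connected. The goal is a *near-gathering*, in which the robots occupy distinct positions and all see each other.

**Symmetries in Near-Gathering.** A swarm can only form patterns whose *symmetricity*, a measure of rotational symmetry, is a multiple of its own [11]. Hahn, Harbig and Kling [8] showed that this condition suffices for connected patterns if the swarm starts in a near-gathering. They asked whether every connected swarm can reach a near-gathering without increasing its symmetricity.

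Gerlach et al. [7] approached this question through invertible dynamics. Their protocol $\varepsilon$-Go-To-The-Average has viewing range 1, uses the value of $n$, and always preserves symmetry. However, it may split the swarm. Their second protocol near-gathers convex swarms without holes and uses viewing range $2+\sqrt2$.

One might try to repair the first protocol with the standard rule for maintaining connectivity [1], or with better weights. This suggests two classes of protocols.

- A protocol is *cohesive* if robots that see each other still do so after the round.
- A protocol is a *damped averaging protocol* if each robot moves at most a $1/20$-fraction towards some weighted average of the positions it sees. The weights may depend on the view in any way. This class contains $\varepsilon$-Go-To-The-Average for all step sizes analyzed in [7].

**Our Contribution.** For both classes and all large $n$, we answer the question of [8].

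**Theorem 1.1.** *Consider $n\ge4096$ robots with viewing range 1 that know $n$. The following are equivalent.*

1. *Some cohesive protocol leads every connected configuration to a near-gathering, without collisions and without changing its symmetricity.*
2. *Some connectivity-preserving damped averaging protocol does so.*
3. *$n$ is prime.*

For cohesive protocols, a single move already causes the obstruction.

**Theorem 1.2.** *Consider a protocol with viewing range 1 that is cohesive and collision-free for $n$ robots. Suppose it moves a robot that sees $k$ robots, including itself. Let $m\ge2$ divide $n$, with $n/m\ge10k+32$. Then there is a connected configuration without rotational symmetry whose symmetricity is a multiple of $m$ from the next round on.*

*In particular, a protocol that is cohesive, collision-free and symmetricity-preserving on connected swarms of all sizes never moves a robot.*

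The lower bounds assume neither continuity nor computability. They rest on the following observation. Suppose a robot steps from $0$ to $p$. The two points at distance 1 to the left and right of $p$ are invisible from $0$. Robots waiting there pin the robot on arrival, because any further move would lose one of them. Had it started at $p$, it would have been pinned from the outset. So two different situations have the same outcome, and a swarm built from copies of both can become symmetric.

We also show that the exception for primes disappears if every rotational symmetry counts, as in [7] (Corollary 5.3). For cohesive protocols, an approximate form of the obstruction persists when the swarm is connected by edges shorter than 1 (Proposition 4.3).

**Outline.** Section 2 reviews further related work. Section 3 fixes the notation and reduces the lower bounds to local constructions, which we give in Sections 4 and 5. Section 6 presents the protocol for prime $n$, and Section 7 discusses the scope of the results. Three proofs are deferred to the appendix.

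## 2 Further Related Work

The closest earlier lower bound is due to Yamauchi and Yamashita [12]. They showed that oblivious robots with limited visibility cannot always form a pattern that meets the symmetricity condition. Their result uses *non-rigid* moves, which an adversary may interrupt. We share their aim of forcing new symmetries, but our adversary chooses only the initial configuration.

Cohesion goes back to the Go-To-The-Center protocol of Ando et al. [1], and we take the term from Kirkpatrick et al. [9]. It is also a standing assumption of Gerlach and von der Gracht [6], who classify the ways in which symmetries *can* increase. Theorem 1.2 shows that under this assumption they *must* increase for some swarm.

Collision-free near-gathering was solved by Pagli et al. [10] with agreement on one axis, and by Castenow et al. [2] for disoriented robots. Both need a viewing range larger than the connectivity range, and neither preserves symmetricity. Our protocol combines Go-To-The-Center with the invertible $\varepsilon$-Go-To-The-Middle rule used in [7], and adds a way to avoid collisions without extra range. Prime swarm sizes were used before, for circle formation with unlimited visibility, by Dieudonné and Petit [4].

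## 3 Preliminaries & Notation

**Basic Notions & Notation.** We identify the plane with $\mathbb C$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $D$ for the closed unit disc. A *configuration* $Z$ is a set of $n$ points, and we identify robots with their positions. It is *connected* if the graph joining robots at distance at most 1 is connected. It is a *near-gathering* if its diameter is at most 1.

The *symmetricity* $\operatorname{sym}(Z)$ is 1 if a robot occupies the center of the smallest enclosing circle of $Z$. Otherwise it is the number of rotations that map $Z$ to itself. It always divides $n$, and it equals $n$ exactly for regular $n$-gons.

### 3.1 Describing Protocols via Views

The *view* of a robot $z\in Z$ is $X=(Z-z)\cap D$. A *protocol* is any function $f$ that assigns to each view a move $f(X)\in D$. It may depend on $n$. As in [7], disorientation means that
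$$f(\omega X)=\omega f(X)\qquad\text{whenever }|\omega|=1 .$$
In particular, a robot with a *balanced* view, meaning $X=-X$, does not move. We write $F(Z)$ for the set of positions after one round.

A protocol is *cohesive*, *connectivity-preserving* or *collision-free* if it has that property in every round that starts in a connected configuration of $n$ robots. It is a *damped averaging protocol* if $f(X)\in\frac1{20}\operatorname{conv}X$ for all views $X$.

**Observation 3.1.** *If $f$ near-gathers every connected configuration of $n\ge3$ robots, then $f(\{0,d\})\ne0$ for every $d\in(1/2,1]$.*

Indeed, place the robots on a line with spacing $d$. All but the two outermost robots have balanced views, so those two must move.

### 3.2 Creating Symmetries via Traps

**Definition 3.2 (Trap).** Let $A\ne B$ be finite sets of equal size in the open disc of radius 3 around $0$, with symmetric difference $A\triangle B\subseteq D$. A robot of $A$ or $B$ is *critical* if it lies within distance 1 of a point of $A\triangle B$. The pair $(A,B)$ is a *trap* of size $|A|$ for $f$ if the following hold.

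1. All critical robots have modulus less than 2.
2. The critical robots of $A$, with their views in $A$, move to the same set of points as the critical robots of $B$, with their views in $B$.
3. Every connected component of $A$ and of $B$ contains a point of modulus at least 2.

**Lemma 3.3.** *Let $f$ be connectivity-preserving and collision-free, and let $(A,B)$ be a trap for $f$. Let $m\ge2$ divide $n$, with $n/m\ge2|A|+20$. Then there is a connected configuration $Z$ without rotational symmetry such that $m$ divides $\operatorname{sym}(F^t(Z))$ for all $t\ge1$.*

*Proof.* **Construction.** We choose a set $R$ on the circle $|z|=3$. It consists of a regular 20-gon, the radial projections of all points of $A$ of modulus at least 2, and arbitrary further points until $|A\cup R|=n/m$. Every point of the circle is within $3\pi/20<0.48$ of a vertex of the 20-gon. So $R$ is connected, and by Property 3 so are $A\cup R$ and $B\cup R$.

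Choose a point $o$ with $|o|=3.01/\sin(\pi/m)$ from which the points of $A\triangle B$ have pairwise different distances. This excludes only finitely many points of that modulus. Let $\rho$ be the rotation by $2\pi/m$ around $o$, and put
$$Z^*=\bigcup_{j=0}^{m-1}\rho^j(B\cup R),\qquad Z=(Z^*\setminus B)\cup A .$$
The centers of consecutive copies have distance $6.02$. Hence the $m$ discs of radius 3 are disjoint, and consecutive copies of $R$ contain robots at distance less than $0.48+0.02+0.48<1$. Thus $Z$ and $Z^*$ are connected configurations of $n$ robots.

**The successors are symmetric.** By Property 1, the critical robots in the disc around $0$ see only robots of $A$ or of $B$, respectively. Every other robot has the same view in $Z$ as in $Z^*$. Property 2 gives $F(Z)=F(Z^*)$.

The robots of $Z^*$ form $\rho$-orbits of size $m$, and they keep doing so in all later rounds. No robot reaches $o$, since its whole orbit would collide there. So $m$ divides $\operatorname{sym}(F^t(Z))$.

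**$Z$ is not symmetric.** The set $A\triangle B$ lies inside the convex hull of $R$. Hence $Z$ and $Z^*$ have the same smallest enclosing circle, whose center is $o$. A non-trivial rotational symmetry of $Z$ would fix $o$. The vectors $z-o$ of the robots on any circle around $o$ would then sum to zero, as they do for $Z^*$. But on the circle through a point $x\in A\triangle B$, the two configurations differ exactly in $x$, and $x\neq o$. ∎

**Remark 3.4.** Suppose $n$ is odd and $(n-1)/2\ge2|A|+20$. Use two copies of $(n-1)/2$ robots each, and put the last robot at $o$, which has distance $0.01$ from both circles. The same proof shows that $Z$ is connected and has no rotational symmetry, while $F(Z)$ is invariant under a half-turn.

## 4 Lower Bound 1: Trapping Cohesive Protocols via Pinning

A cohesive protocol might move a robot away from a neighbor and rely on that neighbor to follow. We first show that it cannot do so if the neighbor is at the edge of the view.

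**Lemma 4.1 (Pinning).** *Let $f$ be cohesive, and let $X$ be a view with $2|X|\le n$ that contains two points $\pm y\neq0$. Suppose that any two points of $X$ have distance more than $\sqrt{1-|y|^2}$. Then $|f(X)|\le\sqrt{1-|y|^2}$. In particular, $f(X)=0$ if $|y|=1$.*

*Proof.* Consider $Y=X\cup(2y-X)$. This set is connected, has at most $n$ points, and is symmetric around $y$. For $w\in X\setminus\{y\}$, the parallelogram law gives
$$|2y-w|^2=2|y|^2+2|w-y|^2-|w|^2>2-1=1 .$$
So the robot at $0$ has view $X$ in $Y$, and the robot at $y$ has a balanced view.

Extend $Y$ to a connected configuration of $n$ robots with points from $3y,4y,\dots$, in this order. The case $w=0$ above shows $|2y|>1$, so the two views do not change. The robot at $y$ stays, and cohesion yields $|f(X)-y|\le1$.

The same argument gives $|f(X)+y|\le1$. Adding the squares of both inequalities gives $|f(X)|^2+|y|^2\le1$. ∎

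We call a robot *pinned* if it has two opposite neighbors at distance exactly 1.

**Lemma 4.2.** *Let $f$ be cohesive and collision-free. Let $X$ be a view with $k$ points and $f(X)\ne0$, and let $n\ge10k+12$. Then $f$ has a trap of size $5k+6$.*

*Proof.* Put $p=f(X)$, and let $e$ be a unit vector perpendicular to $p$. The points $p+je$ with $j\in\mathbb Z\setminus\{0\}$ lie outside $D$. Also $k\ge2$, because $\{0\}$ is balanced.

Suppose that $p\in X$. Extend $X$ by $p-e,\,p+e,\,p+2e,\dots$ to a connected configuration of $n$ robots. The robot at $p$ is pinned and sees at most $k+2$ robots, so it stays by Lemma 4.1. The robot at $0$ collides with it. Hence $p\notin X$.

Put $q_\pm=p\pm e$ and $C=(X\setminus\{0\})\cup\{q_+,q_-\}$. Every $x\in C$ satisfies $0<|x|\le\sqrt2$. Through each $x\in C$ we lay a *rod*, consisting of the five points $x+je_x$ with $j\in\{-2,\dots,2\}$. Here $e_x$ is a unit vector with
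$$1<|x\pm e_x|<2<|x\pm2e_x|<3. \tag{1}$$
These inequalities hold if $e_x$ is perpendicular to $x$, and hence for all nearby directions. We can therefore choose the rods one after another so that they are pairwise disjoint. Let $S$ be their union, and set
$$A=S\cup\{0\},\qquad B=S\cup\{p\}.$$
Both sets have $5(k+1)+1$ points.

By (1), the ends of the rods see neither $0$ nor $p$, and all other robots have modulus less than 2. This gives Property 1.

Every robot of $S$ that is not the end of a rod is pinned, both in $A$ and in $B$. In $B$, the robot at $p$ is pinned by $q_\pm$. All these robots stay by Lemma 4.1. In $A$, the robot at $0$ has view $X$ and moves to $p$. This gives Property 2.

Finally, $0$ sees $X\setminus\{0\}$, and $p$ sees $q_\pm$. So every component contains a whole rod, which gives Property 3. ∎

*Proof of Theorem 1.2.* Combine Lemmas 4.2 and 3.3, using $2(5k+6)+20=10k+32$. For the last claim, take $m=2$ and $n=20k+64$. ∎

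The construction uses distances of exactly 1. If we shorten the rods, the swarm still loses almost all of its asymmetry in one round. Call two configurations *$\delta$-close* if their robots can be matched so that matched robots have distance at most $\delta$. The next statement is proved in Appendix A.

**Proposition 4.3.** *Let $f$ be cohesive and collision-free, and suppose it near-gathers every connected configuration. Let $m\ge2$ divide $n$, with $n/m\ge64$. Then there is $c>0$ such that for every $\delta>0$ some configuration $Z'$ has the following properties.*

- *It is connected by edges shorter than 1.*
- *It is not $c$-close to any configuration with a non-trivial rotational symmetry.*
- *$F(Z')$ is $\delta$-close to a configuration whose symmetricity is a multiple of $m$.*

## 5 Lower Bound 2: Trapping Averaging Protocols via Cut Edges

A protocol that only preserves connectivity may give up redundant edges, so Lemma 4.1 no longer applies. We therefore pin robots with edges that, as far as the robot can tell, hold the swarm together. Throughout this section, $f$ is a connectivity-preserving damped averaging protocol and $n\ge128$.

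**Lemma 5.1.** *Let $X=\{0,u,-u,y\}$, where $|u|=1$, $\frac{19}{20}\le|y|\le1$ and $|\langle u,y\rangle|\le\frac5{13}|y|$. Then $f(X)=0$.*

*Proof.* Suppose $v=f(X)\ne0$. Exchanging $u$ and $-u$ if necessary, we have $|v-u|>1$. Consider the connected configuration $X\cup\{2u,\dots,(n-3)u\}$. For $\lambda\in[0.9,1]$ and real $\tau$ with $|\tau|\ge1$,
$$\Bigl|\lambda\tfrac{y}{|y|}-\tau u\Bigr|^2\ge\tau^2+\lambda^2-\tfrac{10}{13}|\tau|\lambda\ge1+\lambda^2-\tfrac{10}{13}\lambda>1. \tag{2}$$
So the only neighbor of $y$ is $0$, and $y$ moves to $\lambda y/|y|$ for some $\lambda\in[0.9,1]$. The robots $u,\dots,(n-4)u$ have balanced views and stay. The robots $-u$ and $(n-3)u$ move by at most $1/20$ along their line. The robot at $0$ moves to $v$, where $|v|\le1/20$.

By (2) and $|v-u|>1$, the three robots that started at $-u$, $0$ and $y$ now see none of the others. This contradicts the preservation of connectivity. ∎

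**Lemma 5.2.** *If $f(\{0,1\})\neq0$, then $f$ has a trap of size 19.*

*Proof.* We have $f(\{0,1\})=h$ for some real $h\in(0,\frac1{20}]$. Put
$$t=1-h,\qquad q=1+ti,\qquad u=\tfrac{-5+12i}{13}.$$
Let $S$ consist of the five points $0,\pm\frac12,\pm2$, the three points
$$q,\qquad q+u=\tfrac8{13}+\bigl(t+\tfrac{12}{13}\bigr)i,\qquad q-u=\tfrac{18}{13}+\bigl(t-\tfrac{12}{13}\bigr)i,$$
and the nine images of these three under reflections in the coordinate axes. Set
$$A=S\cup\{\pm i\},\qquad B=S\cup\{\pm ti\}.$$
Both sets have 19 points of modulus less than 3. The robot $\frac12$ sees $0$ and $q-u$, and the robot $q-u$ sees $q$ and $2$. It follows that both sets are connected, so Property 3 holds.

We determine the neighbors of $i$, $ti$ and $q$. Those of their mirror images follow by reflection. Since $\frac{19}{20}\le t<1$, all squared distances in the following table exceed 1.

| Pair | Squared distance |
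|---|---|
| $i$ and $q$ | $1+h^2$ |
| $i$ or $ti$, and $q+u$ | at least $(\frac8{13})^2+(\frac{12}{13}-\frac1{20})^2$ |
| $i$, $ti$ or $q$, and any of $\pm\frac12,\pm2$ | at least $\frac14+t^2$ |
| $q$ and $0$ | $1+t^2$ |
| $q$ and $\overline{q-u}$ | $(\frac5{13})^2+(2t-\frac{12}{13})^2$ |

Up to reflection, every other pair involving $i$, $ti$ or $q$ either differs by more than 1 in some coordinate or appears in the following list.

- In $A$, the only neighbor of $i$ is $0$. So this robot moves to $ti$.
- In $B$, the neighbors of $ti$ are $0$ and $ti\pm1$. It stays by Lemma 5.1.
- In $A$, the neighbors of $q$ are $q\pm u$, so its view is balanced. In $B$, it also sees $ti$ and stays by Lemma 5.1.

The same reasons apply to the mirror images. The only remaining critical robot is $0$, whose view is balanced in both sets. This proves Properties 1 and 2. ∎

Symmetricity ignores the rotational symmetries of a swarm with a robot at its center. The notion of symmetry in [7] includes them, and for that notion primes are no exception.

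**Corollary 5.3.** *Let $n\ge128$. Consider a collision-free protocol that near-gathers every connected configuration and is either cohesive or a connectivity-preserving damped averaging protocol. Then some connected configuration without rotational symmetry gains one in a single round.*

*Proof.* By Observation 3.1 and Lemma 4.2 or 5.2, there is a trap of size at most 19. Apply Lemma 3.3 with $m=2$ if $n$ is even, and Remark 3.4 if $n$ is odd. ∎

## 6 A Protocol for Primes: Preserving Symmetricity via Polygon Avoidance

For prime $n$, the symmetricity can only increase if the swarm becomes a regular $n$-gon. We give a protocol that prevents this for every $n\ge6$.

**Requirements of the algorithm.** The robots have viewing range 1 and know $n\ge6$. The initial configuration is connected. We fix $\varepsilon=1/(100n^2)$.

**Overview.** By default, a robot moves an $\varepsilon$-fraction towards the center of the smallest circle enclosing its view. Near a regular polygon, it moves towards the midpoint of its two closest neighbors instead, which is an invertible linear rule. Robots that are close enough to collide perturb their targets into pairwise disjoint sets.

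### 6.1 Safe Moves and Private Targets

Following [1], a move $v$ is *safe* for a view $X$ if $|v-x/2|\le1/2$ for all $x\in X$. Two neighbors that move safely both end within distance $1/2$ of their old midpoint, so they remain neighbors.

The center $g$ of the smallest circle enclosing a finite set $Y$ is a convex combination $\sum_j\lambda_jy_j$ of points of $Y$ on that circle. If $r$ is the radius, then every point $a$ satisfies
$$|g-a|^2=\sum_j\lambda_j|y_j-a|^2-r^2. \tag{3}$$

**Lemma 6.1.** *Let $g\ne0$ be the center of the smallest circle enclosing a view $X$. Then all moves sufficiently close to $\varepsilon g$ are safe.*

*Proof.* Let $x\in X$. Equation (3) with $a=0$ gives $|g-x|^2\le r^2\le1-|g|^2$, that is, $\langle g,x\rangle\ge|g|^2-(1-|x|^2)/2$. Hence
$$|\varepsilon g-x/2|^2\le-\varepsilon(1-\varepsilon)|g|^2+\tfrac\varepsilon2(1-|x|^2)+\tfrac14|x|^2<\tfrac14 .\qquad∎$$

A *cluster* is a component of the graph that joins robots at distance at most $2\varepsilon$. Since $2\varepsilon n<1$, every robot can determine its cluster from its view. The next lemma is proved in Appendix B.

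**Lemma 6.2.** *To the robots $z$ of any cluster $K$ with $|K|\ge2$ one can assign countable sets $P(z)$ with the following properties.*

1. *The sets are pairwise disjoint, and $z\in P(z)$.*
2. *Each $P(z)$ is dense in the plane. If $K$ lies on a line, then $P(z)$ also contains a dense subset of that line.*
3. *The assignment depends only on $K$. Given also a vector $g\ne0$, each $P(z)$ has a fixed enumeration. Both commute with rotations and translations.*

### 6.2 Main Algorithm

**Algorithm 1.** A robot $z$ with view $X$ applies the first rule that fits.

1. **Stop.** If $X$ has $n$ points and diameter at most 1, stay.
2. **Middle.** Suppose the robot has two neighbors $u,w\in X\setminus\{0\}$ that are strictly closer than all its other neighbors. Put $g=(u+w)/2$. If $|u|,|w|,|u-w|\ge1/n$ and $\varepsilon g$ is safe, move by $\varepsilon g$.
3. **Center.** Let $g$ be the center of the smallest circle enclosing $X$. If $g=0$ or the robot is alone in its cluster, move by $\varepsilon g$. Otherwise move to the first point $z+v$ of $P(z)$ for which $v$ is safe, $v\in\varepsilon\operatorname{conv}X$ and $|v-\varepsilon g|\le\varepsilon^7$.

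**Lemma 6.3.** *Algorithm 1 is **well defined, cohesive and collision-free**, and it is a damped averaging protocol.*

*Proof.* Consider the last case of Rule 3. By Lemma 6.1, all points of $\varepsilon\operatorname{conv}X$ close enough to $\varepsilon g$ are admissible moves. If $X$ is not collinear, these points include an open disc. Otherwise, the corresponding targets include a segment of the line through the cluster. In both cases, $P(z)$ contains an admissible target.

All rules commute with rotations. Every move is safe and lies in $\varepsilon\operatorname{conv}X$, so the protocol is cohesive and is a damped averaging protocol.

Moves have length at most $\varepsilon$, so robots from different clusters do not collide. If one robot applies Rule 1, then all do. A robot that applies Rule 2 is alone in its cluster, since $1/n>2\varepsilon$. Hence each robot $z$ of a larger cluster ends in $P(z)$, and these sets are disjoint. ∎

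**Lemma 6.4.** *From any connected configuration, Algorithm 1 **reaches a near-gathering** in $O(n^{14})$ rounds and then stops.*

The proof is in Appendix B. We have not tried to optimize the exponent.

**Lemma 6.5.** *Algorithm 1 **does not create regular polygons**: if $Z$ is connected and $F(Z)$ is a regular $n$-gon, then $Z$ is a regular $n$-gon.*

*Proof.* We may assume that $Z$ has diameter more than 1, since otherwise $F(Z)=Z$. Center $F(Z)$ at the origin. Let $y_j$, for $j$ modulo $n$, be its vertices in cyclic order, and let $s$ be its side length. Let $z_j$ be the robot that moves to $y_j$, so that $|z_j-y_j|\le\varepsilon$.

Since $F(Z)$ is connected and has diameter more than $1-2\varepsilon$,
$$1\ge s\ge(1-2\varepsilon)\sin(\pi/n)\ge1.9/n .$$
Non-consecutive vertices have distance at least $\sqrt3\,s$. Therefore $z_{j-1}$ and $z_{j+1}$ are strictly closer to $z_j$ than all other robots, and these three robots have mutual distances at least $1/n$.

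**Consecutive robots see each other.** Suppose $|z_j-z_{j+1}|>1$. Then $s>1-2\varepsilon$, so no two non-consecutive robots see each other. Hence $z_j$ can only move towards $z_{j-1}$, and $z_{j+1}$ can only move towards $z_{j+2}$. The angles of the chain are obtuse, because for every $k$
$$\langle z_{k-1}-z_k,\,z_{k+1}-z_k\rangle\le-s^2\cos(2\pi/n)+5\varepsilon<0 .$$
So the two moves do not decrease the distance between $z_j$ and $z_{j+1}$. This contradicts $s\le1$.

**Every robot applies Rule 2.** It remains to check that $\varepsilon g$ is safe for $g=(z_{j-1}+z_{j+1})/2-z_j$. Let $x=z_k-z_j$ be a point of the view. If $|x|\le1/2$, then $|\varepsilon g-x/2|\le\varepsilon+1/4<1/2$. Otherwise, put
$$g^*=\tfrac12(y_{j-1}+y_{j+1})-y_j=-2\sin^2(\pi/n)\,y_j,\qquad x^*=y_k-y_j .$$
These vectors differ from $g$ and $x$ by at most $2\varepsilon$ each. We have $|x^*|\ge0.4$ and $\langle y_j,x^*\rangle=-|x^*|^2/2$. Thus
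$$\langle g^*,x^*\rangle=\sin^2(\pi/n)\,|x^*|^2\ge\tfrac4{n^2}\cdot0.16=64\varepsilon .$$
Since $|g^*|,|g|,|x|\le1$, we get $\langle g,x\rangle\ge60\varepsilon\ge\varepsilon|g|^2$. This implies $|\varepsilon g-x/2|^2\le|x|^2/4\le1/4$.

**Inverting the round.** We now know that
$$y_j=(1-\varepsilon)z_j+\tfrac\varepsilon2(z_{j-1}+z_{j+1})\qquad\text{for all }j .$$
As observed in [7], this linear system is strictly diagonally dominant and so has a unique solution. One solution is $z_j=y_j/(1-\varepsilon+\varepsilon\cos(2\pi/n))$, which is a regular $n$-gon. ∎

*Proof of Theorem 1.1.* Let $n$ be prime. Regular $n$-gons have symmetricity $n$, and all other configurations have symmetricity 1. Under Algorithm 1, a regular $n$-gon stays regular, because the protocol commutes with rotations and is collision-free. By Lemma 6.5, no other connected configuration becomes regular. With Lemmas 6.3 and 6.4, this proves statements 1 and 2.

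Let $n$ be composite, and let $m$ be its smallest prime factor. Then $n/m\ge\sqrt n\ge64$. By Observation 3.1 and Lemma 4.2 or 5.2, a protocol as in statement 1 or 2 has a trap of size at most 19. By Lemma 3.3, it permanently raises the symmetricity of some connected configuration from 1 to a multiple of $m$. This is a contradiction. ∎

## 7 Conclusion & Discussion

The first protocol of [7] preserves symmetry but may lose connectivity. For large composite $n$ and viewing range 1, neither enforcing cohesion nor changing its weights turns it into a general solution.

**What follows for pattern formation?** Suppose a cohesive, collision-free protocol forms a pattern $Q$, up to similarity, from every connected configuration of symmetricity 1. Consider robots on a line whose gaps are all $3/4$, except for a longer last gap of at most 1. Some such line is not similar to $Q$, so the protocol moves a robot whose view has at most three points. By Theorem 1.2, $n/d$ divides $\operatorname{sym}(Q)$ for every divisor $d\ge62$ of $n$. If $n$ has two coprime divisors of that size, then $Q$ must be the regular $n$-gon, although every starting configuration considered has symmetricity 1.

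**Which protocols escape the lower bounds?** Our results do not cover robots whose viewing range exceeds the connectivity range, such as those of the second protocol of [7]. At viewing range 1, a solution for large composite $n$ has to give up some visibility edges. It must also either leave the damped averaging class or disconnect the swarm temporarily. The last option cannot be dismissed outright, since small groups of oblivious robots can compute and explore [3]. We do not settle whether such a solution exists.

**What happens for small swarms?** Theorem 1.1 leaves out composite $n<4096$. Its proof covers those that have a proper divisor of at least 64, including all even $n\ge128$. Smaller traps would reduce the remaining range.

## A Proof of Proposition 4.3

By Observation 3.1, Lemma 4.2 applies to $X=\{0,3/4\}$ and gives a trap of size 16. Let $Z$ and $Z^*$ be the configurations that Lemma 3.3 builds from it.

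There is $c>0$ such that $Z$ is not $2c$-close to any rotationally symmetric configuration. Otherwise, such configurations would converge to $Z$. Infinitely many of them would be invariant under the rotation by $2\pi/\ell$ around their centroid, for one fixed $\ell\in\{2,\dots,n\}$. Then so would $Z$, which is impossible.

For small $\sigma>0$, deform every copy of the trap as follows. Replace $q_\pm$ by $p\pm(1-\sigma)e$, translate their rods with them, and shorten the spacing of all rods to $1-\sigma$. Call the resulting configurations $Z_\sigma$ and $Z^*_\sigma$. For small $\sigma$, both are connected by edges shorter than 1, and $Z_\sigma$ is $c$-close to $Z$. This gives the first two properties for $Z'=Z_\sigma$.

Consider the copy around $0$. For small $\sigma$, the strict bounds on the moduli in (1) persist, as does $|q_\pm|>1$. So the robot at $0$ in $Z_\sigma$ still has view $X$ and moves to $p$. The rod ends, and all robots outside this trap, have the same views in $Z_\sigma$ and $Z^*_\sigma$.

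Every remaining robot sees at most 16 robots, including two opposite neighbors at distance $1-\sigma$. Distances between distinct robots stay bounded away from zero as $\sigma\to0$. So for small $\sigma$, Lemma 4.1 shows that each remaining robot moves by at most $\sqrt{2\sigma}$.

Match the robot $0\in Z_\sigma$ with $p\in Z_\sigma^*$, and every other robot with itself. Then $F(Z_\sigma)$ is $2\sqrt{2\sigma}$-close to $F(Z^*_\sigma)$. As in Lemma 3.3, the symmetricity of $F(Z^*_\sigma)$ is a multiple of $m$. Choosing $\sigma$ small enough completes the proof. ∎

## B Additional Proofs for Section 6

*Proof of Lemma 6.2.* Let $c$ be the centroid of $K$, and put
$$U=(K-c)\setminus\{0\},\qquad\Lambda=\{u/u':u,u'\in U\}.$$
The finite set $\Lambda$ does not depend on the coordinate system.

We construct disjoint sets $W,W'\subseteq\mathbb Q(i)\setminus\{0\}$ such that no quotient of two different elements of $W\cup W'$ lies in $\Lambda$. Start with $W=\{1\}$ and $W'=\emptyset$. Go through a fixed list of all open discs and all open real intervals with rational parameters. From each, add one new element to $W$ and one to $W'$. Every choice must avoid only finitely many values, and we take the first allowed value in a fixed enumeration of $\mathbb Q(i)$. Both sets depend only on $\Lambda$. Each is dense in $\mathbb C$ and contains a dense subset of $\mathbb R$.

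Define
$$P(z)=c+(z-c)W\quad\text{for }z\ne c,\qquad P(c)=\{c\}\cup(c+UW')\quad\text{if }c\in K .$$
Property 2 and $z\in P(z)$ follow directly. Suppose $uw=u'w'$ with $u,u'\in U$ and $w,w'\in W\cup W'$. Then $w/w'\in\Lambda$, so $w=w'$ and $u=u'$. Since $W\cap W'=\emptyset$ and $0\notin W$, the sets $P(z)$ are pairwise disjoint.

Enumerate the points $c+uw$ of $P(z)$ by the time at which $w$ was chosen. For $z=c$, list $c$ first, and break ties by the lexicographic order of the real and imaginary parts of $u/g$. This gives Property 3. ∎

*Proof of Lemma 6.4.* Let $a$ be the initial position of some robot. The convex hull of the swarm never grows, so it stays within distance $n$ of $a$. Consider two consecutive rounds, neither of which starts in a near-gathering. Let $M=\max_z|z-a|^2$ at the start of the first one. Define the *depth* of a point $z$ of the hull as $d=M-|z-a|^2\ge0$. On the hull, depth is $2n$-Lipschitz.

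In Rules 2 and 3, $g$ is the center of the smallest circle enclosing $\{u,w\}$ or $X$, respectively. Call the radius $r$ of this circle the robot's *radius*. By (3), the point $z+g$ has depth at least $r^2$. Depth is concave, and the move differs from $\varepsilon g$ by at most $\varepsilon^7$. Since $2n\varepsilon\le1$, the robot's new depth satisfies
$$d^+\ge(1-\varepsilon)d+\varepsilon r^2-\varepsilon^6. \tag{4}$$

**First round.** Every robot $z$ sees a robot $z'$, possibly itself, of radius at least $1/(2n)$. To see this, suppose that $z$ has a smaller radius. Then it applies Rule 3, and its view has diameter less than $1/2$. So it does not see the whole swarm. By connectivity, some robot $z'$ visible to $z$ sees a robot invisible to $z$, and these two have distance more than $1/2$. Under either rule, $z'$ has radius at least $1/(2n)$.

By (4), the depth of $z'$ after this round is at least $25\varepsilon^2-\varepsilon^6\ge2\varepsilon^2$.

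**Second round.** If $z$ now has depth at least $\varepsilon^2$, then (4) gives $d^+\ge\varepsilon^6$. Otherwise, $z$ and $z'$ differ in depth by at least $\varepsilon^2$, so their distance is at least $\varepsilon^2/(2n)$. By cohesion they still see each other. Under either rule, $z$ therefore has radius at least $\varepsilon^2/(4n)$. Now (4) gives
$$d^+\ge\frac{\varepsilon^5}{16n^2}-\varepsilon^6\ge\varepsilon^6 .$$

Thus $\max_z|z-a|^2$ drops by at least $\varepsilon^6$ in the two rounds. It is initially at most $n^2$, so a near-gathering is reached within $2n^2\varepsilon^{-6}+2=O(n^{14})$ rounds. From then on, all robots apply Rule 1. ∎
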